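# THE EXACT CONDITION FOR LOEWNER STOCHASTIC ORDERING OF WISHART MATRICES WITH EQUAL DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

Short title: Ordering Wishart Matrices

AMS 2020 subject classifications: Primary 60E15; Secondary 62H10, 60B20.

Key words and phrases. Wishart distribution, Loewner order, stochastic ordering, covariance inequality, Wishart identities, restricted minimum root.

## Abstract

Let $W_1$ and $W_2$ be real $(p\times p)$ Wishart matrices, $p\ge2$, with the same degrees of freedom $n>p-1$ and positive definite parameters $\Sigma_1$ and $\Sigma_2$. It is shown that $W_2$ is stochastically larger than $W_1$ in the Loewner order if and only if
$$\det(\Sigma_1^{-1}\Sigma_2)\le[ch_{min}(\Sigma_1^{-1}\Sigma_2)]^{n+1},$$
where $ch_{min}$ is the smallest characteristic root. Thus it is not enough that $\Sigma_2-\Sigma_1$ be positive definite. To order every such pair, $p-1$ additional degrees of freedom are necessary and sufficient. The result gives two exact limits on a covariance inequality used by Berger and Haff in minimax estimation. Their inequality holds in full only for scalar $\Sigma$. For $\Sigma=I$, the function of the roots in it can be replaced by $tr(GW)$ if and only if $tr\,G\le(n+1)ch_{min}(G)$.

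## 1. Introduction

Let $\mathscr W_p(\Sigma,n)$ denote the real Wishart distribution with positive definite parameter $\Sigma$ and $n$ degrees of freedom. Assume that $p\ge2$ and that $n>p-1$, not necessarily an integer, and put
$$\nu=n-p+1,\qquad a=\nu/2-1 .$$
The density is proportional to $(\det\Sigma)^{-n/2}(\det W)^a\exp\{-\frac12tr(\Sigma^{-1}W)\}$.

Write $A\preceq B$ if $B-A$ is positive semidefinite, and call a real function $f$ *increasing* if $A\preceq B$ implies $f(A)\le f(B)$. For distributions $P$ and $Q$ on the symmetric matrices, the following are equivalent (Strassen (1965); Theorem 1 of Kamae, Krengel and O'Brien (1977)):

(a) $\int f\,dP\le\int f\,dQ$ for all bounded measurable increasing $f$;

(b) $P(U)\le Q(U)$ for all closed sets $U$ with increasing indicator;

(c) there are $W_1\sim P$ and $W_2\sim Q$ on one probability space with $W_1\preceq W_2$ almost surely.

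We then write $P\le_{st}Q$.

Increasing functions of a Wishart matrix arise in estimating a normal mean when the covariance matrix is unknown. The minimax theorem of Berger and Haff (1981), hereafter BH, depends on the inequality
$$Cov(f(V),\psi(V))\ge0,\qquad V\sim\mathscr W_p(I,n), \tag{1.1}$$
where $f$ is increasing and $\psi$ is a nondecreasing function of the characteristic roots. Lemma 3 of BH states this for one family of pairs $f,\psi$, but the proof is general. It conditions on the eigenvectors and uses the positive dependence of the roots, established in Section 2 of BH and in Dykstra and Hewett (1978). We ask how much of (1.1) remains without the orthogonal invariance. When $\psi$ is a Wishart likelihood ratio, this is the question of when $\mathscr W_p(\Sigma_1,n)\le_{st}\mathscr W_p(\Sigma_2,n)$.

The classical results suggest the answer $\Sigma_1\preceq\Sigma_2$. That condition orders the expectations of increasing functions of the roots (Anderson and Das Gupta (1964)). For integer $n$ it also orders those of increasing convex functions, by Jensen's inequality. Later work on the roots includes Perlman and Olkin (1980) and Matsuda (2026) in the noncentral case, and a strict covariance inequality in Wang (2026). Hiai, Lawson and Lim (2018) study the order $\le_{st}$ for general distributions on positive definite matrices. We know of no earlier determination of this order within the Wishart family.

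The answer turns out to depend on $n$:
$$\mathscr W_p(\Sigma_1,n)\le_{st}\mathscr W_p(\Sigma_2,n)\iff\det(\Sigma_1^{-1}\Sigma_2)\le[ch_{min}(\Sigma_1^{-1}\Sigma_2)]^{n+1}. \tag{1.2}$$
For example, if $\Sigma_1=I$ and $\Sigma_2=diag(2,1.01)$, an integer $n$ must be at least 70. If $\Sigma_2=diag(2,1)$, no $n$ will do.

Three further results are obtained. First, (1.1) holds with $\psi(V)=tr(GV)$ for all bounded increasing $f$ exactly when
$$tr\,G\le(n+1)\,ch_{min}(G). \tag{1.3}$$
Second, if $I$ is replaced in (1.1) by any nonscalar $\Sigma$, the inequality fails for some $f$ and $\psi$. Third, $\Sigma_1\preceq\Sigma_2$ always implies $\mathscr W_p(\Sigma_1,n)\le_{st}\mathscr W_p(\Sigma_2,N)$ if and only if $N\ge n+p-1$.

Necessity in (1.2) comes from a short example, a minimum of $u^tWu$ over a restricted set of vectors $u$. Most of the work is in showing that this example is the only obstruction. For that we write a covariance as $E\,tr(K\,Df)$, where $Df$ is the gradient of $f$ and $K$ is an explicit positive semidefinite random matrix. The integrations by parts are of the kind introduced by Stein and by Haff (1979). The weights in $K$ are found one root at a time, in the triangular manner of Rosenblatt (1952). The general idea of proving an ordering by means of a cone-valued velocity field is familiar from causal transport (see Miller (2021)).

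Throughout, $Df$ is the symmetric matrix for which $df=tr(Df\,dW)$. If $f$ is increasing, then $Df\succeq0$. A *test function* is a bounded smooth function on the symmetric matrices with bounded gradient.

## 2. A Covariance Inequality

This section proves the covariance inequality for the extreme rays of the cone (1.3). Corollary 1 will show that the coefficient $\nu$ cannot be increased.

**Theorem 1.** If $V\sim\mathscr W_p(I,n)$, $e$ is a unit vector, and $f$ is an increasing test function, then
$$Cov\big(f(V),\ tr\,V+\nu\,e^tVe\big)\ge0 .$$

Two lemmas are needed. In both, $q\ge1$ and $S\sim\mathscr W_q(I,q-1+\nu)$. Write $S=\sum_kx_ku_ku_k^t$, with the roots in *increasing* order $0<x_1<\dots<x_q$. The frame $(u_1,\dots,u_q)$ can be taken to be Haar distributed and independent of $x$, which has density
$$\pi(x)\propto\prod_kx_k^a\exp(-x_k/2)\prod_{j<k}(x_k-x_j).$$
Put $\partial_k=\partial/\partial x_k$ and
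$$\Pi_m=\sum_{k\ge m}u_ku_k^t,\qquad \ell_m(s)=\frac as+\sum_{l=1}^{m-1}\frac1{s-x_l}.$$
A symmetric matrix function $K(S)$ is said to have *score* $\tau(S)$ if
$$E\,tr\{K\,Df(S)\}=E[\tau f(S)]\quad\text{for all test functions }f .$$

**Lemma 1.** Fix $z\in R^q$ and write $z_k=u_k^tz$.

(a) If $j<k$ and $c(x)$ is bounded by a multiple of $x_q$, then $c\,z_jz_k(u_ju_k^t+u_ku_j^t)$ has score $c\,(z_k^2-z_j^2)/(x_k-x_j)$.

(b) Suppose $\omega=\omega(x_1,\dots,x_m)$ satisfies $0\le\omega\le x_m$, and $\partial_m\omega$ is continuous and bounded. For $k\ge m$ put $\psi_k=\partial_k\omega+\omega\,\ell_m(x_k)$. Then
$$\omega\,\Pi_mzz^t\Pi_m\quad\text{has score}\quad\sum_{k\ge m}z_k^2\,(\omega/2-\psi_k),$$
$$\omega\,|\Pi_mz|^2\,\Pi_m\quad\text{has score}\quad|\Pi_mz|^2\sum_{k\ge m}(\omega/2-\psi_k).$$

**Proof.** (a) Rotate the frame so that $\dot u_j=u_k$ and $\dot u_k=-u_j$. Then
$$\dot S=(x_j-x_k)(u_ju_k^t+u_ku_j^t),$$
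and the derivative of $z_jz_k$ is $z_k^2-z_j^2$. By Haar invariance, the derivative of $z_jz_kf(S)$ has conditional mean zero given $x$. Multiply this identity by $c/(x_j-x_k)$ and integrate over $x$. The singularity is cancelled by the factor $x_k-x_j$ in $\pi$.

(b) For $k\ge m$, integrate $\omega\,\partial_kf=\omega\,u_k^t(Df)u_k$ by parts in $x_k$, with the frame and the other roots fixed. The boundary terms vanish, because $\pi$ vanishes where two roots meet and decays exponentially, and because $\omega\pi=O(x_1^{a+1})$ as $x_1\to0$ when $k=m=1$. Hence, for any bounded function $\phi$ of the frame, $\phi\,\omega\,u_ku_k^t$ has score
$$-\phi\,\frac{\partial_k(\omega\pi)}{\pi}=\phi\Big(\frac\omega2-\psi_k-\sum_{l\ge m,\ l\ne k}\frac{\omega}{x_k-x_l}\Big). \tag{2.1}$$
Every term is integrable, since $\omega/x_k\le1$ and the other singularities are cancelled by $\pi$.

Take $\phi=|\Pi_mz|^2$ and sum over $k\ge m$. The last terms in (2.1) cancel in pairs, which gives the second assertion. With $\phi=z_k^2$ they sum instead to
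$$-\omega\sum_{m\le j<k}\frac{z_k^2-z_j^2}{x_k-x_j}.$$
By (a), this is cancelled by the score of the off-diagonal part of $\omega\,\Pi_mzz^t\Pi_m$. ||

We now choose the weights. Let $\varepsilon=1$ if $\nu\ge2$ and $\varepsilon=0$ if $\nu<2$. Put $x_0=0$ and
$$P_m(s)=s^a\exp(\varepsilon s/2)\prod_{l=1}^{m-1}(s-x_l),\qquad L_m=P_m'/P_m=\ell_m+\varepsilon/2 .$$
Starting from $g_1\equiv\nu/2$, define recursively
$$\omega_m=\frac1{P_m(x_m)}\int_{x_{m-1}}^{x_m}g_m(s)P_m(s)\,ds,\qquad g_{m+1}(s)=g_m(s)-\omega_mL_m(s). \tag{2.2}$$
Thus $\omega_m$ depends only on $x_1,\dots,x_m$. With $H_k=\omega_1+\dots+\omega_k$, we have
$$g_{k+1}(s)=\frac\nu2-\frac\varepsilon2H_k-\frac{aH_k}s-\sum_{l=1}^{k-1}\frac{H_k-H_l}{s-x_l}. \tag{2.3}$$
Differentiating (2.2) gives $\partial_k\omega_k=g_{k+1}(x_k)$, that is,
$$\partial_k\omega_k+\frac{aH_k}{x_k}+\sum_{l=1}^{k-1}\frac{H_k-H_l}{x_k-x_l}+\frac\varepsilon2H_k=\frac\nu2 . \tag{2.4}$$
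In terms of $\psi_{mk}=\partial_k\omega_m+\omega_m\ell_m(x_k)$, this reads
$$\sum_{m\le k}\psi_{mk}=(\nu-\varepsilon H_k)/2 . \tag{2.5}$$

**Lemma 2.** For $k=1,\dots,q$:

(i) $\omega_k\ge0$ and $\partial_k\omega_k\ge0$;

(ii) $H_k\le x_k$ and $\partial_k\omega_k\le\max(1,\nu/2)$;

(iii) if $\nu\ge2$, then $H_k\le\nu$;

(iv) if $\nu<2$, then
$$\sum_{l=1}^{k-1}\frac{H_k-H_l}{x_k-x_l}\le1\qquad\text{and}\qquad x_k-H_k\ge\frac{x_k-x_1}2 .$$

**Proof.** (i) If $\nu<2$, then $\omega_1=x_1$, which settles $k=1$. In all other cases we use induction. Assume (i) for smaller indices, so that $g_k(x_{k-1})\ge0$. We claim that, on $(x_{k-1},\infty)$, $L_k$ is positive and $g_k/L_k$ is nonnegative and nondecreasing.

If $\nu\ge2$, then $a\ge0$. So $g_k$ is nondecreasing by (2.3), and $L_k$ is positive and nonincreasing. If $\nu<2$ and $k\ge2$, then $sg_k(s)$ is nondecreasing by (2.3), while
$$sL_k(s)=a+\sum_{l=1}^{k-1}\frac s{s-x_l}$$
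is nonincreasing and exceeds $a+1>0$. This proves the claim. It follows that
$$0\le\omega_kP_k(x_k)=\int_{x_{k-1}}^{x_k}\frac{g_k}{L_k}\,P_k'\,ds\le\frac{g_k(x_k)}{L_k(x_k)}P_k(x_k).$$
Hence $\omega_k\ge0$ and $\partial_k\omega_k=g_k(x_k)-\omega_kL_k(x_k)\ge0$.

(ii) Formula (2.2) gives $\omega_1\le x_1$. For $k\ge2$, regard $H_k$ as a function $h(s)$ of $s=x_k$. Since $P_k$ is increasing, $h(s)\to H_{k-1}$ as $s\downarrow x_{k-1}$. By (2.4) and (i),
$$h'+ah/s\le a+1,$$
so $s^a(h(s)-s)$ is nonincreasing. By induction it is initially nonpositive, and so $H_k\le x_k$. The bound on $\partial_k\omega_k$ now follows from (2.4).

(iii) Every term on the left of (2.4) is nonnegative.

(iv) Here $a<0$, so (2.4) and (ii) give
$$\partial_k\omega_k+\sum_{l=1}^{k-1}\frac{H_k-H_l}{x_k-x_l}=1+a-\frac{aH_k}{x_k}\le1 .$$
This proves the first assertion. For $k\ge2$, keep only the term $l=1$ of the sum and recall that $H_1=x_1$. The result says that
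$$(s-x_1)\{h(s)-x_1-(s-x_1)/2\}$$
is nonincreasing. Induction on $k$ gives $H_k-x_1\le(x_k-x_1)/2$, which is the second assertion. ||

**Proof of Theorem 1.** For symmetric $G$, the matrix $\exp(sG/2)\,V\exp(sG/2)$ has distribution $\mathscr W_p(\exp(sG),n)$. Differentiate the expectation of a test function at $s=0$, once through this representation and once through the density. This shows that
$$\tfrac12(GV+VG)\quad\text{has score}\quad\tfrac12tr\{G(V-nI)\}. \tag{2.6}$$
Take $G=I+\nu ee^t$. It suffices to find $K\succeq0$ with the same score as in (2.6), since then
$$Cov(f(V),tr\,GV)=2E\,tr(K\,Df)\ge0 .$$

*Case 1: $\nu\ge2$.* We may take $e$ to be the first coordinate vector. Let $q=p-1$. A bar will denote a $q$-vector or $(q\times q)$ matrix bordered by zeros in the first coordinate. The Bartlett decomposition gives
$$V=vv^t+\bar S,\qquad v=(\sqrt w,\ z^t)^t, \tag{2.7}$$
where $w\sim\chi^2_n$, $z\sim\mathcal N_q(0,I)$ and $S\sim\mathscr W_q(I,n-1)$ are independent. Since $n-1=q-1+\nu$, the lemmas apply to $S$. Define
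$$H=\sum_m\omega_m\Pi_m=\sum_kH_ku_ku_k^t,\qquad K_z=\sum_m\omega_m\Pi_mzz^t\Pi_m .$$
By Lemma 1(b) and (2.5), for fixed $z$ the matrix $K_z$ has score $z^tHz-\frac\nu2|z|^2$. Summing over an orthonormal basis of vectors $z$ shows that $H$ has score $tr\,H-\frac\nu2q$.

Put $F(w,z,S)=f(V)$. Integration by parts for the chi-square and normal densities, together with these two scores, gives
$$\begin{aligned}
E[\nu w\,\partial_wF]&=E[\tfrac\nu2(w-n)F],\\
E[(\tfrac\nu2z-Hz)^t\nabla_zF]&=E[\{\tfrac\nu2(|z|^2-q)-z^tHz+tr\,H\}F],\\
E\,tr\{(K_z-H)D_SF\}&=E[\{z^tHz-tr\,H-\tfrac\nu2(|z|^2-q)\}F].
\end{aligned}$$
The last two right-hand sides cancel. By the chain rule, the left-hand sides add to $E\,tr\{J\,Df(V)\}$, where
$$J=\nu vv^t-v(\overline{Hz})^t-(\overline{Hz})v^t+\bar K_z-\bar H .$$
So $J$ has score $\frac\nu2(e^tVe-n)$. By (2.6), $V$ has score $\frac12(tr\,V-np)$. Hence $K=V+J$ has the required score. Writing $y_m=\overline{\Pi_mz}$ and completing squares,
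$$K=\sum_{m=1}^q\omega_m(v-y_m)(v-y_m)^t+(\nu+1-H_q)\,vv^t+(\bar S-\bar H).$$
The three terms are positive semidefinite by parts (i), (iii) and (ii) of Lemma 2, respectively.

*Case 2: $0<\nu<2$.* Now apply the lemmas with $q=p$, $S=V$ and $z=e$, so that $\sum_kz_k^2=1$. Put $p_m=p-m+1$ and
$$\begin{aligned}
J_1&=\sum_m\omega_m\big(p_m\Pi_mzz^t\Pi_m-|\Pi_mz|^2\Pi_m\big),\\
J_2&=\sum_{j<k}(x_k-x_j)\,g_{j+1}(x_k)\,z_jz_k(u_ju_k^t+u_ku_j^t).
\end{aligned}$$
By Lemma 1(b), $J_1$ has score
$$\sum_m\sum_{j,k\ge m}z_k^2(\psi_{mj}-\psi_{mk})=\sum_{j<k}(z_k^2-z_j^2)\sum_{m\le j}(\psi_{mj}-\psi_{mk}).$$
By (2.5) and (2.2), the inner sum on the right is
$$\frac\nu2-\sum_{m\le j}\omega_m\ell_m(x_k)=g_{j+1}(x_k).$$
This is bounded, by (2.3) and Lemma 2. So Lemma 1(a) shows that $J_2$ has the same score as $J_1$. Therefore
$$K=\tfrac12(GV+VG)+J_1-J_2$$
has the required score, and it remains to show that $K\succeq0$.

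For a vector with coordinates $y_j$ in the frame $(u_j)$, substitution of (2.3) gives
$$y^tKy=\sum_{j,k}b_{jk}(y_jz_j)(y_kz_k)+\sum_{j,k}d_{jk}\,y_j^2z_k^2+2\sum_{j<k}r_{jk}\,y_jy_kz_jz_k . \tag{2.8}$$
Here $d_{jk}=x_j-H_{\min(j,k)}\ge0$ and, for $j\le k$,
$$b_{jk}=b_{kj}=\Big\{\nu x_j+\sum_{m\le j}(p_m+a)\omega_m\Big\}+|a|\,\frac{H_jx_j^2}{x_jx_k},\qquad r_{jk}=(x_k-x_j)\sum_{l=1}^{j-1}\frac{H_j-H_l}{x_k-x_l}.$$

A matrix with entries $c_{\min(j,k)}$ is positive semidefinite if $0\le c_1\le\dots\le c_p$. Both the quantity in braces and $H_jx_j^2$ are nonnegative and nondecreasing in $j$. Hence the first sum in (2.8) is nonnegative.

For the other two sums it is enough that $r_{jk}^2\le d_{jk}d_{kj}$ when $j<k$. Put $\Delta=x_k-x_j$. By Lemma 2(iv) and the inequality $st/(s+t)\le\frac12\sqrt{st}$,
$$0\le r_{jk}=\sum_{l=1}^{j-1}\frac{H_j-H_l}{x_j-x_l}\cdot\frac{\Delta(x_j-x_l)}{\Delta+x_j-x_l}\le\frac12\sqrt{\Delta(x_j-x_1)} .$$
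Lemma 2 also gives $d_{jk}\ge(x_j-x_1)/2$ and $d_{kj}=x_k-H_j\ge\Delta$. Thus $r_{jk}^2\le d_{jk}d_{kj}$. ||

## 3. Stochastic Ordering of Wishart Matrices

We begin with the example. For a nonempty compact set $C\subset R^{p-1}$, define the restricted minimum
$$R_C(W)=\min_{y\in C}\ (y^t,1)\,W\,(y^t,1)^t .$$
This is a continuous increasing function of $W$. If $\Sigma=diag(\sigma_1,\dots,\sigma_p)$, then
$$R_C(\Sigma^{1/2}V\Sigma^{1/2})=\sigma_p\,R_{TC}(V),\qquad T=diag\big(\sqrt{\sigma_1/\sigma_p},\dots,\sqrt{\sigma_{p-1}/\sigma_p}\big). \tag{3.1}$$
When $C$ is a ball about the origin, raising $\sigma_1$ enlarges $TC$ and so *lowers* the statistic. The next lemma compares this effect with that of raising $\sigma_p$.

**Lemma 3.** Let $V\sim\mathscr W_p(I,n)$ and $W\sim\mathscr W_p(\Sigma,n)$, with $\Sigma$ diagonal as above. Let $C_\delta$ be the closed ball of radius $\delta$ about the origin. Then
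$$\lim_{\delta\downarrow0}\ \lim_{s\downarrow0}\ \frac{P(R_{C_\delta}(W)\le s)}{P(R_{C_\delta}(V)\le s)}=\Big(\frac{\det\Sigma}{\sigma_p^{\,n+1}}\Big)^{1/2}.$$

**Proof.** Let $A$ be the leading $(p-1)\times(p-1)$ block of $V$. Completing the square,
$$(y^t,1)V(y^t,1)^t=\xi+(y-\beta)^tA(y-\beta).$$
Here $\xi\sim\chi^2_\nu$ is independent of $(A,\beta)$, and $\beta$ has density proportional to $(1+|\beta|^2)^{-(n+1)/2}$. Both facts follow from the standard partitioning of a Wishart matrix (Muirhead (1982), Theorem 3.2.10).

Thus $R_C(V)=\xi+\eta_C$, where $\eta_C\ge0$ is independent of $\xi$ and vanishes exactly when $\beta\in C$. Consequently
$$P(\beta\in C)\le\frac{P(R_C(V)\le s)}{P(\xi\le s)}\le P(\eta_C\le s),$$
and the right side tends to $P(\beta\in C)$ as $s\downarrow0$.

Now $P(\xi\le s)$ is asymptotic to a constant times $s^{\nu/2}$. By (3.1), the inner limit in the lemma is therefore
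$$\sigma_p^{-\nu/2}\,P(\beta\in TC_\delta)/P(\beta\in C_\delta).$$
As $\delta\downarrow0$ this tends to $\sigma_p^{-\nu/2}\det T$. Since $\nu+p=n+1$, this is the stated value. ||

**Theorem 2.** Let $p\ge2$ and $n>p-1$, and let $\Sigma_1,\Sigma_2$ be positive definite. Then $\mathscr W_p(\Sigma_1,n)\le_{st}\mathscr W_p(\Sigma_2,n)$ if and only if
$$\det(\Sigma_1^{-1}\Sigma_2)\le[ch_{min}(\Sigma_1^{-1}\Sigma_2)]^{n+1}. \tag{3.2}$$

**Proof.** The maps $W\to BWB^t$, with $B$ nonsingular, preserve the order. So we may take $\Sigma_1=I$ and $\Sigma_2=\exp G$, where $G=diag(\gamma_1,\dots,\gamma_p)$ and $\gamma_1\ge\dots\ge\gamma_p$. Condition (3.2) then becomes (1.3).

If the ordering holds, every ratio in Lemma 3 is at most one. This gives (3.2).

Conversely, assume (1.3). With $e_i$ the coordinate vectors,
$$G=\sum_{i=1}^pc_i(I+\nu e_ie_i^t),\qquad c_i=\frac1\nu\Big(\gamma_i-\frac{tr\,G}{n+1}\Big)\ge0,$$
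because $\sum_ic_i=tr\,G/(n+1)$. Theorem 1 therefore gives
$$Cov(f(V),tr\,GV)\ge0\quad\text{for all increasing test functions }f. \tag{3.3}$$
If $f$ is such a function, so is $f_s(V)=f(\exp(sG/2)\,V\exp(sG/2))$. By (2.6) and (3.3),
$$\frac d{ds}Ef_s(V)=\frac12Cov(f_s(V),tr\,GV)\ge0 .$$
Hence $Ef_0(V)\le Ef_1(V)$, which is the required inequality for test functions.

Finally, let $U$ be a nonempty closed set with increasing indicator. The Euclidean distance $d(W,U)$ is a decreasing function of $W$, so $\max\{0,1-k\,d(W,U)\}$ is increasing and Lipschitz. By mollification it is a uniform limit of increasing test functions. Letting $k\to\infty$ verifies condition (b) of Section 1. ||

The consequences for the inequality of BH are as follows.

**Corollary 1.** Let $V\sim\mathscr W_p(I,n)$ and let $G$ be symmetric. Then $Cov(f(V),tr\,GV)\ge0$ for all bounded measurable increasing $f$ if and only if $tr\,G\le(n+1)ch_{min}(G)$.

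**Proof.** Under (1.3), Theorem 2 gives $\mathscr W_p(I,n)\le_{st}\mathscr W_p(\exp(sG),n)$ for all $s>0$. Differentiating the density at $s=0$ gives the covariance inequality. Conversely, the proof of Theorem 2 shows that (3.3) implies $\mathscr W_p(I,n)\le_{st}\mathscr W_p(\exp G,n)$, and hence (1.3). ||

In particular, for every $n>p-1$ there is a bounded increasing function of $V$ that is negatively correlated with $V_{11}$.

**Corollary 2.** Let $W\sim\mathscr W_p(\Sigma,n)$, and let $f$ range over the bounded measurable increasing functions.

(a) $Cov(f(W),tr\,W)\ge0$ for all $f$ if and only if $tr\,\Sigma\le(n+1)ch_{min}(\Sigma)$.

(b) $Cov(f(W),\psi(W))\ge0$ for all $f$ and all bounded nondecreasing functions $\psi$ of the roots if and only if $\Sigma$ is a multiple of $I$.

**Proof.** Part (a) is Corollary 1 with $G=\Sigma$. Sufficiency in (b) is (1.1).

Suppose the inequality in (b) holds. By truncation it extends to $\psi(W)=\exp(\frac s2tr\,W)$ for $0<s<1/ch_{max}(\Sigma)$. This says that $\mathscr W_p(\Sigma,n)\le_{st}\mathscr W_p((\Sigma^{-1}-sI)^{-1},n)$. By Theorem 2,
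$$\det(I-s\Sigma)\ge[1-s\,ch_{min}(\Sigma)]^{n+1}.$$
Letting $s\uparrow1/ch_{max}(\Sigma)$ forces $ch_{min}(\Sigma)=ch_{max}(\Sigma)$. ||

Table 1 illustrates Theorem 2. Its entries are obtained by rounding $(p-1)\log2/\log\sigma$ upward.

**TABLE 1**

Least integer $n\ge p$ for which $\mathscr W_p(I,n)\le_{st}\mathscr W_p(diag(2,\dots,2,\sigma),n)$.

| $\sigma$ | $p=2$ | $p=3$ | $p=5$ | $p=10$ |
|---|---|---|---|---|
| 1.5 | 2 | 4 | 7 | 16 |
| 1.1 | 8 | 15 | 30 | 66 |
| 1.01 | 70 | 140 | 279 | 627 |
| 1 | none | none | none | none |

When $\Sigma_1\preceq\Sigma_2$ but (3.2) fails, the ordering can be restored by giving the second matrix more degrees of freedom. The statistic $R_C$ also determines how many are needed in the worst case.

**Theorem 3.** Let $n,N>p-1$, and let $r$ be an integer with $1\le r\le p-1$. Consider the relation
$$\mathscr W_p(\Sigma_1,n)\le_{st}\mathscr W_p(\Sigma_2,N). \tag{3.4}$$

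(a) It holds for all positive definite $\Sigma_1\preceq\Sigma_2$ with $rank(\Sigma_2-\Sigma_1)\le r$ if and only if $N\ge n+r$.

(b) It holds for all positive definite $\Sigma_1\preceq\Sigma_2$ if and only if $N\ge n+p-1$.

**Proof.** (a) First let $r=1$ and $N=n+1$. We may take $\Sigma_1=I$ and $\Sigma_2=diag(\sigma,1,\dots,1)$ with $\sigma\ge1$. Decompose $V$ as in (2.7). Let $\zeta\sim\chi^2_1$ and $y\sim\mathcal N_{p-1}(0,I)$ be independent of each other and of $V$, and put
$$w^*=\sigma(w+\zeta),\qquad d=(\sqrt{w^*-w},\ y^t)^t,\qquad c=\sqrt{w/w^*},\qquad s=\sqrt{1-c^2}.$$
Rotating the pair $(v,d)$ to $(cv+sd,\ cd-sv)$ shows that $V+dd^t$ has the form (2.7), with components
$$w^*,\qquad cz+sy,\qquad S+(cy-sz)(cy-sz)^t .$$
Conditioning on $(w,\zeta)$ shows that these are independent, with distributions $\sigma\chi^2_{n+1}$, $\mathcal N_{p-1}(0,I)$ and $\mathscr W_{p-1}(I,n)$. Hence $V+dd^t\sim\mathscr W_p(\Sigma_2,n+1)$, and (3.4) holds.

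Repeating this step proves (3.4) for general $r$ and $N=n+r$. A further increase in $N$ preserves (3.4), by (1.1) with $\psi$ a positive power of the determinant.

For necessity, take $\Sigma_1=I$ and $\Sigma_2=diag(\sigma I_r,I_{p-r})$. Let $C$ be the ball of radius $\delta$ about the origin in the first $r$ coordinates. By (3.1), as $\sigma\to\infty$ the law of $R_C$ under $\mathscr W_p(\Sigma_2,N)$ tends to that of the unrestricted minimum over those coordinates, which is $\chi^2_{N-r}$. As $\delta\downarrow0$, the law of $R_C$ under $\mathscr W_p(I,n)$ tends to $\chi^2_n$. Taking the limits in this order shows that $\chi^2_{N-r}$ is stochastically at least $\chi^2_n$. So $N\ge n+r$.

(b) Necessity follows from (a). For sufficiency, put $\lambda=ch_{min}(\Sigma_1^{-1}\Sigma_2)\ge1$. Scaling gives $\mathscr W_p(\Sigma_1,n)\le_{st}\mathscr W_p(\lambda\Sigma_1,n)$. Since $\Sigma_2-\lambda\Sigma_1$ is positive semidefinite of rank at most $p-1$, part (a) applies. ||

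## 4. Comments

1. Theorem 2 has a direct meaning for tests of $\Sigma=\Sigma_1$ whose critical function is increasing in $W$. All such tests have power at least equal to their size at $\Sigma_2$ exactly when (3.2) holds. Otherwise, in the coordinates of Lemma 3, a test rejecting for $R_C(W)>s$ has power below its size for suitable $C$ and $s$. This can happen even when $\Sigma_2-\Sigma_1$ is positive definite.

2. Let $\lambda_1\ge\dots\ge\lambda_p$ be the roots of $\Sigma_1^{-1}\Sigma_2$, and let $W_i\sim\mathscr W_p(\Sigma_i,n)$. By Theorem 2, the least $c$ for which the two matrices can be coupled with $W_1\preceq cW_2$ is
$$c=\lambda_p^{-1}\prod_{i=1}^{p}(\lambda_i/\lambda_p)^{1/(n-p+1)} .$$
The factor $\lambda_p^{-1}$ is what is needed to order the means. The product is the additional cost of ordering the matrices almost surely.

3. The results concern the covariance inequality on which the minimax proof of BH rests. They do not change the minimaxity constants $c_{n,p}$ of that paper.

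4. For unequal degrees of freedom, Theorem 3 settles only the worst case at each rank. We have not characterized the individual pairs $\Sigma_1,\Sigma_2$ that satisfy (3.4) when $N>n$. Singular and noncentral Wishart distributions are also not treated.

## References

[1] Anderson, T. W. and Das Gupta, S. (1964). A monotonicity property of the power functions of some tests of the equality of two covariance matrices. Ann. Math. Statist. 35, 1059-1063.

[2] Berger, J. and Haff, L. R. (1981). A class of minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. Mimeograph Series #81-7, Purdue University.

[3] Dykstra, R. L. and Hewett, J. E. (1978). Positive dependence of the roots of a Wishart matrix. Ann. Statist. 6, 235-238.

[4] Haff, L. R. (1979). An identity for the Wishart distribution with applications. J. Multivariate Anal. 9, 531-544.

[5] Hiai, F., Lawson, J. and Lim, Y. (2018). The stochastic order of probability measures on ordered metric spaces. J. Math. Anal. Appl. 464, 707-724.

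[6] Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. Ann. Prob. 5, 899-912.

[7] Matsuda, T. (2026). Stochastic monotonicity of noncentral Wishart eigenvalues. arXiv:2612.44485.

[8] Miller, T. (2021). Causal evolution of probability measures and continuity equation. Preprint.

[9] Muirhead, R. J. (1982). Aspects of Multivariate Statistical Theory. Wiley, New York.

[10] Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. Ann. Statist. 8, 1326-1341.

[11] Rosenblatt, M. (1952). Remarks on a multivariate transformation. Ann. Math. Statist. 23, 470-472.

[12] Strassen, V. (1965). The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423-439.

[13] Wang, H. (2026). A subharmonicity principle with applications to product inequalities. arXiv:2611.40994.
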